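# A universality theorem for splittable flow arc sets with capacity and minimum load constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaman showed that the capacity and minimum load constraints of a splittable flow arc set can be convexified separately for one facility type, and for two types if one is a unit facility and the data are integers. She asked about more types and about fractional data. We show that the integer hull of any bounded program in standard form with $d$ variables is, up to affine isomorphism, a face of the convex hull of an arc set with one client and $d+3$ types. In these sets, each of the two one-sided hulls needs only one inequality besides the original constraints. For a fixed number $m\ge3$ of types and $\varphi$-bit integer data, their hulls can have $\Omega(\varphi^{m-2})$ extreme points, the largest order possible with one client and a unit facility. In contrast, optimization is polynomial if capacities and loads are divisible in the same order and no minimum load, including the constant term, exceeds the corresponding capacity. Without the condition on the constant terms, this case too is NP-hard.

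**Keywords:** Splittable flow arc set; Minimum load constraints; Convex hull; Extension complexity; Divisible capacities

## 1. Introduction

Consider $n$ clients with positive demands $a_1,\dots,a_n$ and $m$ facility types with positive capacities $u=(u_1,\dots,u_m)$ and positive minimum loads $\ell=(\ell_1,\dots,\ell_m)$. Let $u_0,\ell_0\ge0$ be the capacity and the minimum load already in place. All data are rational. The *splittable flow arc set with capacity and minimum load constraints*, denoted $X_{LC}$, is defined by

$$\sum_{i=1}^n x_i\le u_0+uy,\tag{1}$$

$$\sum_{i=1}^n x_i\ge \ell_0+\ell y,\tag{2}$$

$$0\le x_i\le a_i\quad(i=1,\dots,n),\qquad y\in\mathbb Z_+^m.\tag{3}$$

Its *one-sided* relaxations are $X_C$, defined by (1) and (3), and $X_L$, defined by (2) and (3). A type with $u_j=\ell_j=1$ is a *unit facility*. Except in Theorem 4, we assume as in [1] that

$$\ell_j\le u_j\qquad(j=0,1,\dots,m).\tag{4}$$

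Yaman [1] proves that

$$\operatorname{conv}(X_{LC})=\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)\tag{5}$$

for $m=1$, and for $m=2$ with a unit facility and integer data. The hull is then given by the original constraints, the residual capacity inequalities of Magnanti et al. [2], and the analogous residual load inequalities. She asks whether (5) holds with more than two integer variables, and how the two-facility hull can be described when some data are fractional.

The one-sided sets have since been studied further. Dash et al. [3] describe the hull for two integer variables. Wolsey and Yaman [4] treat any number of divisible coefficients, and Chen and Dai [5] give combinatorial separation algorithms for that case. Gupte [6] proves the analogue of (5) for two superincreasing knapsacks. It is also known that a single general knapsack constraint can have a complicated hull, with many extreme points in fixed dimension (see Rubin [7], and Veselov's bound in the survey [8]) and large extension complexity [9]. These lower bounds do not say how much complexity is created by *intersecting* the two constraints. Under (4) no point violates both, so one might expect $\operatorname{conv}(X_{LC})$ to be simple whenever both one-sided hulls are.

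We show that this is not so. Our instances have one client, integer data, a unit facility, and a common capacity for all other types. Each one-sided hull needs one residual inequality. Nevertheless:

- the integer hull of any bounded program in standard form occurs as a face of $\operatorname{conv}(X_{LC})$;
- optimization is NP-hard, and the extension complexity can be $2^{\Omega(m/\log m)}$;
- for each fixed $m\ge3$, the number of extreme points reaches the largest order possible for integer instances with one client and a unit facility.

Thus the answer to Yaman's question on (5) is negative for every $m\ge 3$. For her question on fractional data we obtain a lower bound on the number of facets.

We then examine divisible capacities and loads. Here (5) still fails, but we give a polynomial optimization algorithm, and we show that the condition $\ell_0\le u_0$ is essential for it unless P = NP.

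Section 2 presents the construction and Section 3 derives the lower bounds. Section 4 deals with divisible data, and Section 5 lists some remaining questions.

## 2. Intersection of two arc sets with one residual inequality each

Let $d\ge1$, and let $w=(w_1,\dots,w_d)$ and $\beta$ be integers with $1\le w_j<\beta$. Put

$$k=d\beta\prod_{j=1}^d(\beta-w_j),\qquad a=2\beta k+1.$$

The instance $I(w,\beta)$ has one client with demand $a$, has $u_0=\ell_0=0$, and has the following $m=d+2$ types.

| Variable | Capacity | Minimum load |
|---|---|---|
| $y_1$ | $1$ | $1$ |
| $y_2$ | $2\beta$ | $2\beta$ |
| $z_j=y_{j+2}$, $j=1,\dots,d$ | $2\beta$ | $2(\beta-w_j)$ |

It satisfies (4) and can be written down in polynomial time. With the abbreviations

$$s=y_2+\sum_j z_j,\qquad \lambda=\beta y_2+\sum_j(\beta-w_j)z_j=\beta s-wz,$$

constraints (1) and (2) read $y_1+2\lambda\le x\le y_1+2\beta s$. Consider the inequalities

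$$(a-x)+y_1\ge k+1-s,\tag{6}$$

$$\lambda\le\beta k.\tag{7}$$

In the terminology of [1], (6) is a residual capacity inequality in the integer quantity $s$, and (7) is a residual load inequality in the integer quantity $\lambda$.

**Theorem 1.** *The following hold for $I(w,\beta)$.*

(i) *$\operatorname{conv}(X_C)$ is described by its linear relaxation and (6).*

(ii) *$\operatorname{conv}(X_L)$ is described by its linear relaxation and (7).*

(iii) *Consider the face of $\operatorname{conv}(X_{LC})$ on which $x=a$, $y_1=0$, and (6) and (7) are tight. Projection onto $z$ maps this face bijectively onto $\operatorname{conv}\{z\in\mathbb Z_+^d: wz=\beta\}$. It maps the corresponding face of $\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$ bijectively onto $\{z\in\mathbb R_+^d: wz=\beta\}$.*

**Proof.** (i) Inequality (6) is clear if $s\ge k+1$. If $s\le k$, then $a-x+y_1\ge 1+2\beta(k-s)\ge k+1-s$. So (6) is valid for $X_C$. The proposed polyhedron is

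$$y\ge0,\qquad 0\le x\le a,\qquad x-y_1\le f(s):=\min\{2\beta s,\ a-k-1+s\}.$$

The function $f$ is strictly increasing, has its only breakpoint at $k$, and satisfies $f(0)=0$ and $f(k+1)=a$.

At an extreme point, at most one of $y_2,z_1,\dots,z_d$ is positive, since two positive variables could be perturbed in both directions with $s$ fixed. Suppose that $s\notin\{0,k\}$. Three tight constraints are needed to determine $x$, $y_1$ and the positive variable. They must be $y_1=0$, $x\in\{0,a\}$ and $x-y_1=f(s)$, so $s=k+1$.

Hence $s$ is always an integer, and so are $y_2$ and $z$. With these fixed, $(x,y_1)$ is an extreme point of a system of integer bounds on $x$, $y_1$ and $x-y_1$, so it is integral. Finally, the extreme rays are the unit vectors of the integer variables, and $X_C$ is closed under adding them.

(ii) Inequality (7) is valid because $\lambda$ is an integer and $2\lambda\le a$. The proposed polyhedron is the polytope

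$$y\ge0,\qquad \lambda\le\beta k,\qquad y_1+2\lambda\le x\le a.$$

Perturbing with $\lambda$ fixed shows that at most one of $y_2,z_1,\dots,z_d$ is positive at an extreme point. If $0<\lambda<\beta k$, we would need $y_1=0$ and $2\lambda=x=a$, which is impossible. So $\lambda\in\{0,\beta k\}$. The positive variable, if there is one, equals $k$ or $\beta k/(\beta-w_j)$, which is an integer. Integrality of $(x,y_1)$ follows as in (i).

(iii) Let $F$ be the face of $\operatorname{conv}(X_{LC})$ given by $x=a$ and $y_1=0$, and put $t=s-k$. Then $(z,t)$ are affine coordinates on $F$. For integer points, $2\lambda\le a\le2\beta s$ is equivalent to $\lambda\le\beta k$ and $s\ge k+1$. Thus $F$ is the convex hull of the solutions of

$$z\in\mathbb Z_+^d,\qquad t\in\mathbb Z,\qquad t\ge1,\qquad wz\ge\beta t,\qquad \sum_jz_j\le k+t,\tag{8}$$

where the last condition expresses $y_2\ge0$. By (i) and (ii), the corresponding face of $\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$ is the linear relaxation of (8).

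Tightness of (6) and (7) means $t=1$ and $wz=\beta$. The last condition in (8) is then redundant, because $\sum_jz_j\le\beta\le k$. $\square$

For example, $d=1$, $w=2$ and $\beta=3$ give

$$y_1+6y_2+2z\le x\le y_1+6y_2+6z,\qquad 0\le x\le19.$$

The point $(x,y_1,y_2,z)=(19,0,\tfrac52,\tfrac32)$ lies in both one-sided hulls. It is not in $\operatorname{conv}(X_{LC})$, since $2z=3$ has no integer solution. Taking $w=(2,\dots,2)$ and $\beta=3$ shows in the same way that (5) fails for every $m\ge3$.

## 3. Applications

### 3.1. An arbitrary number of facility types

We use the classical technique of aggregating equations; see Bradley [10]. A proof is included because we also need $w_j<\beta$.

**Lemma 1.** *Let $A$ and $b\ne0$ be integral, and let $P=\{z\in\mathbb R_+^d:Az=b\}$ be nonempty and bounded. In polynomial time one can find integers $w_1,\dots,w_{d+1},\beta$ with $1\le w_j<\beta$ and*

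$$\{z\in\mathbb Z_+^{d+1}:wz=\beta\}=(P\cap\mathbb Z^d)\times\{1\}.$$

**Proof.** By Gordan's theorem, some integer combination $gz=g_0$ of the equations has $g_j\ge1$ for all $j$. It can be found by linear programming. We have $g_0\ge1$, since $P$ contains a nonzero point.

Append a variable $z_{d+1}$ and the equation $z_{d+1}=1$ to the system, and add $\max_{1\le j\le d}g_j$ times this equation to $gz=g_0$. Keeping the same notation, we now have $1\le g_j<g_0$ for $j=1,\dots,d+1$. Define

$$M=1+g_0\max_{i,j}|A_{ij}|+\max_i|b_i|,\qquad h=\sum_iM^{i-1}A_i,\qquad h_0=\sum_iM^{i-1}b_i,$$

where $A_i$ is row $i$. Let $\bar h=\max_{0\le j\le d+1}|h_j|$ and $W=\bar h(g_0+2)+1$. Set $w=Wg+h$ and $\beta=Wg_0+h_0$. Since $W>2\bar h$, we have $1\le w_j<\beta$. Clearly $Az=b$ implies $wz=\beta$.

Conversely, let $z\in\mathbb Z_+^{d+1}$ satisfy $wz=\beta$, and put $\Delta=|gz-g_0|$. Then

$$W\Delta=|hz-h_0|\le\bar h(gz+1)\le\bar h(g_0+\Delta+1),$$

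which is impossible for $\Delta\ge1$. Hence $gz=g_0$ and $\sum_iM^{i-1}(A_iz-b_i)=0$. The first equation gives $|A_iz-b_i|<M$ for all $i$. Reducing the second successively modulo $M$ gives $Az=b$. $\square$

Theorem 1 and Lemma 1 together give the following.

**Corollary 1.** *For $P$ as in Lemma 1, one can construct in polynomial time an instance $I(w,\beta)$ with $d+3$ types such that a face of $\operatorname{conv}(X_{LC})$ projects bijectively onto $\operatorname{conv}(P\cap\mathbb Z^d)$.*

In particular, every rational polytope is affinely isomorphic to such a face: scale it to make its extreme points integral, and pass to slack variables.

The *extension complexity* of a polytope is the least number of inequalities in a linear extended formulation of it. For $I(w,\beta)$, each one-sided hull has at most $m+4$ facets.

**Corollary 2.** *On the instances $I(w,\beta)$, serving the whole demand at minimum cost is NP-hard, even with positive installation costs. For infinitely many $m$, there is such an instance with $m$ types and encoding length polynomial in $m$ for which $\operatorname{conv}(X_{LC})$ has extension complexity $2^{\Omega(m/\log m)}$.*

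**Proof.** Feasibility of a system of linear equations in 0–1 variables is NP-complete. By Lemma 1, it is therefore NP-hard to decide whether $wz=\beta$, with $1\le w_j<\beta$, has a nonnegative integer solution. Fix $x=a$ and minimize $(k+\beta+2)y_1+s+wz$. By (8), the minimum is at most $k+\beta+1$ exactly when such a solution exists.

Göös et al. [11, Theorem 1 and the remark after it] construct graphs $(V,E)$ of bounded degree whose stable set polytopes have extension complexity $2^{\Omega(|V|/\log|V|)}$. Add slack variables to the constraints $z_v\le1$ for $v\in V$ and $z_v+z_{v'}\le1$ for $vv'\in E$. Corollary 1 gives an instance with $m=2|V|+|E|+3=\Theta(|V|)$ in which a face projects onto the stable set polytope. Taking faces and projections does not increase extension complexity. $\square$

The recent preprint [12] reports bounds with a linear exponent for graphs of bounded degree. Any such bound transfers through the same proof, but we do not use it.

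### 3.2. A fixed number of facility types

We next show that, for fixed $m$, simple one-sided hulls do not lower the worst-case order of the number of extreme points. Constants in this subsection may depend on $m$.

**Theorem 2.** *Fix $m\ge3$, and consider instances with one client, $m$ types including a unit facility, and integer data of at most $\varphi$ bits each. For all of them, $\operatorname{conv}(X_{LC})$ has $O(\varphi^{m-2})$ extreme points. For every sufficiently large $\varphi$, there is an instance $I(w,\beta)$ among them whose face $F$ has $\Omega(\varphi^{m-2})$ extreme points.*

The lower bound uses two known ideas. Bárány et al. [13] obtain many extreme points from the units of a totally real number field. Paz and Schnorr [14] approximate a lattice by one with a cyclic factor group. We prove the versions needed to fit these into (8).

**Proof.** *Upper bound.* Cook et al. [15] prove that the integer hull of $q$ inequalities in $\mathbb R^p$, each of encoding length at most $\psi$, has at most $2q^p(6p^2\psi)^{p-1}$ extreme points.

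Let type 1 be the unit facility, let $(x,y)$ be an extreme point of $\operatorname{conv}(X_{LC})$, and put $y'=(y_2,\dots,y_m)$. With $y'$ fixed, the five constraints on $(x,y_1)$ are integer bounds on $x$, $y_1$ and $x-y_1$. They define an integral polytope, of which $(x,y_1)$ must be an extreme point. So two of the five constraints are tight and express $(x,y_1)$ as an affine function of $y'$ with integer coefficients.

For each of the at most ten choices, substitution leaves $O(m)$ inequalities of length $O(\varphi)$ in $m-1$ variables. Their integer solutions embed affinely in $X_{LC}$, so $y'$ is an extreme point of their integer hull. The cited bound gives $O(\varphi^{m-2})$.

*Lower bound.* Put $d=m-2$ and $p=d+1$, and let $\|\cdot\|$ be the maximum norm. Fix a totally real number field of degree $p$. Its real embeddings map its ring of integers onto a lattice $\Lambda_0=B_0\mathbb Z^p\subset\mathbb R^p$. This lattice is closed under coordinatewise multiplication. For $v\in\Lambda_0\setminus\{0\}$, the sum of the coordinates is an integer and their product is a nonzero integer.

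For $R\ge2$, let $U_R$ be the set of units all of whose coordinates lie in $[1/R,R]$. Dirichlet's unit theorem, applied to squares of units, gives $|U_R|=\Omega(\log^dR)$. For $\eta\in U_R$, define

$$f_\eta(v)=\sum_{i=1}^p v_i/\eta_i.$$

Then $f_\eta(\eta)=p$. If $v\in\Lambda_0$ is positive and $v\ne\eta$, the coordinatewise quotient $v/\eta$ is a positive lattice vector other than $(1,\dots,1)$, with coordinate product at least 1. The arithmetic–geometric mean inequality and integrality give $f_\eta(v)\ge p+1$.

*Step 1: perturbation.* Let $\rho=2(p+1)R$ and $\varepsilon=\rho^{-p-1}$. Suppose that a matrix $T$ satisfies

$$\|Tv-v\|\le\varepsilon\|v\|\qquad(v\in\mathbb R^p).\tag{9}$$

We claim that, for each $\eta\in U_R$, the point $T\eta$ is the unique minimizer of $f_\eta$ over the nonzero nonnegative points of $T\Lambda_0$.

Let $v\in\Lambda_0$ with $0<\|v\|\le\rho$. The product property gives $|v_i|\ge\rho^{1-p}$ for all $i$, while $\|Tv-v\|\le\rho^{-p}$. So $Tv$ and $v$ have the same signs, and

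$$|f_\eta(Tv)-f_\eta(v)|\le pR\rho^{-p}<\tfrac13.$$

Thus $T\eta$ is positive and has value below $p+\frac13$. Any other such $v$ with $Tv\ge0$ gives a value above $p+\frac23$. If instead $\|v\|>\rho$ and $Tv\ge0$, then

$$f_\eta(Tv)\ge\|Tv\|/R\ge\|v\|/(2R)>p+1.$$

This proves the claim.

*Step 2: a lattice defined by one congruence.* Let $\nu=\lceil C/\varepsilon\rceil$, where $C$ is a sufficiently large constant depending on $B_0$. Round the entries of $\nu B_0$ to the nearest integers, obtaining a nonsingular matrix $B$. Let $H=BV$ be its lower triangular Hermite normal form, with $V$ unimodular.

The entries of $H$ lie between 0 and $|\det B|$. By Cramer's rule, the largest absolute value $\mu$ of an entry of $V^{-1}=H^{-1}B$ is at most $\nu^{O(1)}$. Let $J$ have ones in positions $(i,i+1)$ and zeros elsewhere. Define $G=\mu H+J$ and

$$T=\frac1{\mu\nu}GV^{-1}B_0^{-1}=I+\frac1\nu\Big(B-\nu B_0+\frac1\mu JV^{-1}\Big)B_0^{-1}.$$

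The matrix in parentheses has entries of absolute value at most $3/2$, so (9) holds if $C$ is large enough. Put

$$\Lambda=G\mathbb Z^p=\mu\nu\,T\Lambda_0,\qquad \beta=|\det G|\le R^{O(1)}.$$

Rows $1,\dots,d$ and columns $2,\dots,p$ of $G$ form a lower triangular matrix with unit diagonal. Hence $\Lambda$ projects onto all of $\mathbb Z^d$ in the first $d$ coordinates. Since $\Lambda$ has index $\beta$ in $\mathbb Z^p$, it meets the last coordinate axis in $\{0\}\times\beta\mathbb Z$. Choose $w_j\in\{0,\dots,\beta-1\}$ with $(e_j,w_j)\in\Lambda$. Then

$$\Lambda=\{(z,\,wz-\beta t):z\in\mathbb Z^d,\ t\in\mathbb Z\}.$$

Nonzero points of $\Lambda_0$ have norm at least 1, so nonzero points of $\Lambda$ have norm at least $\mu\nu/2>1$. Therefore $w_j\ne0$, and the instance $I(w,\beta)$ is defined. Its data are at most $R^{O(1)}$.

*Step 3: extreme points of $F$.* Let $S=(\Lambda\cap\mathbb R_+^p)\setminus\{0\}$. By Step 1, each of the $|U_R|$ points $\mu\nu T\eta$ uniquely minimizes over $S$ a linear function with positive coefficients. In particular, none of them is a sum of two points of $S$.

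Write such a point as $(z,wz-\beta t)$. If $t\le0$, it equals $\sum_jz_j(e_j,w_j)+|t|(0,\beta)$, so it must be one of the $p$ points $(e_j,w_j)$ and $(0,\beta)$. Moreover, $(\beta e_j,0)\in S$ forces $z_j\le\beta$, so $\sum_jz_j\le d\beta\le k$. Hence at least $|U_R|-p$ of our points come from solutions of (8).

The injective linear map $(z,t)\mapsto(z,wz-\beta t)$ sends every solution of (8) into $S$. These $|U_R|-p$ solutions are therefore extreme points of $F$. Taking $R=2^{c\varphi}$ for a small constant $c>0$ completes the proof. $\square$

Consequently, relaxing either the number of types or the integrality of the data in [1, Theorem 2] already removes every bound on the number of facets in terms of $m$ and $n$.

**Corollary 3.** *In each of the following classes there are instances with one client, a unit facility and $\varphi$-bit data for which $\operatorname{conv}(X_{LC})$ has $\Omega(\varphi)$ facets, while each one-sided hull is described by its linear relaxation and one more inequality:*

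(a) *three types with integer data;*

(b) *two types with rational data.*

**Proof.** For (a), take $m=3$ in Theorem 2. The face $F$ is a polygon with $\Omega(\varphi)$ edges, and distinct edges are intersections of $F$ with distinct facets.

For (b), set $y_1=0$ in the same instance and divide $x$ by $2\beta$. This gives

$$y_2+\Big(1-\frac w\beta\Big)z\le x\le y_2+z,\qquad 0\le x\le k+\frac1{2\beta}.$$

Up to scaling, the three hulls are the faces $y_1=0$ of the previous ones. Theorem 1 gives the one-sided descriptions, and $F$ is still a face of the two-sided hull. $\square$

## 4. Divisible capacities and minimum loads

Call a positive vector $\omega$ *divisible* if every ratio $\omega_{j+1}/\omega_j$ is an integer. In [1, Theorem 2], both the capacities and the loads are divisible. Our construction keeps this property for the capacities only. We now consider what happens when both keep it.

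Identity (5) still fails. For an integer $q\ge3$, take one client and

$$u=(1,2,2q),\qquad \ell=(1,2,2),\qquad a=2q-1,\qquad u_0=\ell_0=0.$$

As $a$ is odd, every solution with $x=a$ has $y_1+y_3\ge1$. However, the vector $\big(0,\frac{q(q-2)}{q-1},\frac1{q-1}\big)$ lies between $(0,q,0)$ and $(0,0,1)$, and also between $(0,q-1,0)$ and $(0,0,q-1)$. Together with $x=a$, it belongs to both one-sided hulls. Their intersection thus underestimates the minimum of $y_1+y_3$ by a factor of at least $q-1$.

The set is nevertheless tractable.

**Theorem 3.** *If $u$ and $\ell$ are divisible and (4) holds, a linear function can be optimized over $X_{LC}$ in polynomial time. If also $n=1$, then $\operatorname{conv}(X_{LC})$ has extension complexity $O(m^3)$.*

The proof uses two lemmas. For a divisible vector $\omega$, write $\tau_j(y)=\sum_{i\ge j}\omega_iy_i$. A *chain set* is the set of $y\in\mathbb Z^m$ satisfying

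$$y_j=0\ \ (j<r),\qquad y_j\ge v_j\ \ (j\ge r),\qquad \tau_r(y)=b_r,\qquad \tau_j(y)\le b_j\ \ (j>r),\tag{10}$$

for some index $r$, with $v_j\in\mathbb Z_+$ and $b_j\in\omega_j\mathbb Z$. Part (a) below is a variant of Marcotte's description of the divisible knapsack polytope [16].

**Lemma 2.** *Given a chain set $D$, the following can be done in polynomial time.*

(a) *The $b_j$ with $j>r$ can be lowered, without changing $D$, so that (10) describes $\operatorname{conv}(D)$.*

(b) *Given an inequality valid for $D$, the points of $D$ that satisfy it strictly can be written as a union of at most $2m$ chain sets.*

**Proof.** (a) Translating by $v$ preserves the condition $b_j\in\omega_j\mathbb Z$, so assume $v=0$. For $j=r+1,\dots,m$ in turn, replace $b_j$ by $\min\{b_j,\omega_j\lfloor b_{j-1}/\omega_j\rfloor\}$. This preserves $D$, since $\tau_j\le\tau_{j-1}$ and $\tau_j\in\omega_j\mathbb Z$ on $D$. Now $b_r\ge\dots\ge b_m$.

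In the coordinates $\tau$, nonnegativity reads $\tau_r\ge\dots\ge\tau_m\ge\tau_{m+1}=0$. At an extreme point of the polytope (10), take a maximal interval of indices on which $\tau$ is constant and positive, and let $h$ be its last index. Some $i$ in the interval has $\tau_i=b_i$, as otherwise the common value could be perturbed in both directions. Then $\tau_h\le b_h\le b_i=\tau_h$, so the common value is $b_h$. By divisibility, $\tau_j\in\omega_j\mathbb Z$ for all $j\ge r$. Hence $y_j=(\tau_j-\tau_{j+1})/\omega_j$ is an integer.

(b) The inequality defines a face of $\operatorname{conv}(D)$. If the face is empty, return $D$. Otherwise, use linear programming to find the inequalities of the description in (a) that are tight on the whole face. A point of $D$ lies outside the face exactly when one of them is strict, that is, when it satisfies the corresponding condition $y_j\ge v_j+1$ or $\tau_j(y)\le b_j-\omega_j$. Each such condition defines a chain set. $\square$

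**Lemma 3.** *Let $u$ and $\ell$ be divisible with $\ell\le u$, let $\alpha\le\gamma$, and let*

$$K=\{y\in\mathbb Z_+^m:uy\ge\alpha,\ \ell y\le\gamma\}.$$

*In polynomial time one can find $O(m^2)$ chain sets that are contained in $K$ and together contain all extreme points of $\operatorname{conv}(K)$.*

**Proof.** Include the chain set $\{0\}$ if $0\in K$. Let $Y_r$ be the set of $y\in\mathbb Z_+^m$ whose first positive coordinate is $y_r$. On $Y_r$, we have $uy\in u_r\mathbb Z$ and $\ell y\in\ell_r\mathbb Z$.

If $y\in Y_r$ is an extreme point, then $y+e_r$ and $y-e_r$ are not both in $K$. So $\ell y>\gamma-\ell_r$ or $uy<\alpha+u_r$. Thus $y$ belongs to one of

$$D_r^\ell=\{y\in Y_r:\ell y=\ell_r\lfloor\gamma/\ell_r\rfloor\},\qquad D_r^u=\{y\in Y_r:uy=u_r\lceil\alpha/u_r\rceil\}.$$

Both are chain sets, with redundant bounds $b_j$ for $j>r$.

On $D_r^\ell$, the constraint $\ell y\le\gamma$ holds, and $uy\ge\ell y>\gamma-\ell_r\ge\alpha-u_r$. Hence

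$$uy\ge u_r(\lceil\alpha/u_r\rceil-1)$$

is valid for $D_r^\ell$. It is strict exactly on $D_r^\ell\cap K$.

On $D_r^u$, the constraint $uy\ge\alpha$ holds. Since $y_r\ge1$ and $\ell\le u$, we also have $\ell y\le uy-u_r+\ell_r<\alpha+\ell_r\le\gamma+\ell_r$. Hence

$$\ell y\le\ell_r(\lfloor\gamma/\ell_r\rfloor+1)$$

is valid for $D_r^u$. It is strict exactly on $D_r^u\cap K$.

Apply Lemma 2(b) to these $2m$ sets. $\square$

**Proof of Theorem 3.** Consider a maximization problem, and order the clients by nonincreasing objective coefficient. Put $\sigma_i=a_1+\dots+a_i$ and $\sigma_0=0$. For a given total flow $\sigma$, it is optimal to serve the clients in this order. The resulting $x$ is affine in $\sigma$ on each interval $[\sigma_{i-1},\sigma_i]$. So, if $X_{LC}\ne\emptyset$, some optimal solution is of one of the following kinds, for some $i$:

1. $\sigma=\sigma_i$, with $uy\ge\sigma_i-u_0$ and $\ell y\le\sigma_i-\ell_0$;
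2. $\sigma=u_0+uy$, with $\sigma_{i-1}-u_0\le uy\le\sigma_i-u_0$;
3. $\sigma=\ell_0+\ell y$, with $\sigma_{i-1}-\ell_0\le\ell y\le\sigma_i-\ell_0$.

By (4), every $y\in\mathbb Z^m_+$ in one of these $3n+1$ cases gives a feasible solution. In each case the objective is affine in $y$, and Lemma 3 applies. For the first kind it applies because $\ell_0\le u_0$. For the other two, we take both of its vectors equal to $u$, or both equal to $\ell$. By Lemma 2(a), it remains to solve $O(nm^2)$ linear programs.

For $n=1$, the four cases do not depend on the objective. Thus $\operatorname{conv}(X_{LC})$ is the convex hull of affine images of $O(m^2)$ polytopes, each with $O(m)$ inequalities. Balas's formulation [17] for the convex hull of nonempty polytopes with $f_1,f_2,\dots$ inequalities uses at most $\sum_i(f_i+1)$ inequalities, which here is $O(m^3)$. $\square$

Finally, we show that dropping the single condition $\ell_0\le u_0$ brings back universality, even when all types have the same minimum load.

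**Theorem 4.** *Given positive integers $w_1,\dots,w_d,\beta$, one can construct in polynomial time an instance with one client, $m=d+1$ types, integer data, divisible capacities, $\ell=(1,\dots,1)$ and $\ell_0\ge u_0=0$, such that a face of $\operatorname{conv}(X_{LC})$ is affinely isomorphic to $\operatorname{conv}\{z\in\mathbb Z_+^d:wz=\beta\}$. Linear optimization over these instances is NP-hard.*

**Proof.** Put $u_1=1$, and for $j=1,\dots,d$ let $q_j=\beta w_j+1$ and $u_{j+1}=q_ju_j$. Set

$$a=\beta\sum_{j=1}^mu_j,\qquad \ell_0=a-m\beta-\beta^2.$$

We have $\ell_0\ge0$ because $u_2\ge\beta+1$. The face on which $x=a$ and both (1) and (2) are tight is generated by the solutions of

$$y\in\mathbb Z_+^m,\qquad uy=a,\qquad \sum_jy_j=m\beta+\beta^2.\tag{11}$$

Consider the injective affine map $z\mapsto y$ given by

$$y_j=\beta+q_jz_j-z_{j-1}\quad(j=1,\dots,d),\qquad y_m=\beta-z_d,$$

where $z_0=0$. It satisfies $uy=a$ and $\sum_jy_j=m\beta+\beta\,wz$. If $z\in\mathbb Z_+^d$ and $wz=\beta$, then $z_j\le\beta$ for all $j$. So $y\ge0$, and $y$ solves (11).

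Conversely, a solution $y$ of (11) is the image of the vector $z$ with

$$z_j=\frac1{u_{j+1}}\sum_{i\le j}u_i(y_i-\beta)=-\frac1{u_{j+1}}\sum_{i>j}u_i(y_i-\beta).$$

The second expression shows that $z_j$ is an integer. The first shows that $z_j>-1$, since

$$\beta\sum_{i\le j}u_i\le\sum_{i\le j}(q_i-1)u_i=u_{j+1}-1.$$

So $z\in\mathbb Z_+^d$, and the last equation of (11) gives $wz=\beta$. This proves the isomorphism.

Minimizing the sum of the slacks of $x\le a$, (1) and (2) decides whether the face is nonempty. This is NP-hard, as in Corollary 2. $\square$

## 5. Conclusion

Beyond the cases treated in [1], the two-sided hull can contain an arbitrary bounded integer program even when each one-sided hull needs a single residual inequality. Under (4), divisibility of both capacities and loads gives tractability, whereas divisibility of the capacities alone leaves the problem NP-hard.

In our construction the load hull is shown to be simple only for the chosen demand. We do not know whether, under (4), the two-sided problem can be NP-hard on a family of capacities and loads whose one-sided problems are polynomial for all demands. We also leave open explicit descriptions in the original variables for the divisible case and for two types with fractional data. By Corollary 3, the latter needs a number of inequalities that grows with the size of the data.
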